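\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Kac--Rice proof of uniform Lehner-type edge bounds for signed matrix-valued GUE sums}
\author{Claude}
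\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the random pencil
\[
 H_M(A)=A_0\otimes I_M+\frac1{\sqrt M}\sum_{i=1}^nA_i\otimes G_i ,
\]
with independent $M\times M$ GUE matrices $G_i$ and Hermitian $N\times N$
coefficients $A_i$. Write $\rho_*(A)$ for the norm of its free semicircular
counterpart, and $\sigma(A)=\|\sum_{i\ge1}A_i^2\|_{\op}^{1/2}$. Collins and
Yamagishi proved that $\E\|H_M(A)\|_{\op}\le\rho_*(A)+9\sigma(A)\sqrt{nN/M}$
for a deterministic family with $A_1,\ldots,A_n\succeq0$ and $M\ge N$. We remove
both hypotheses and move the choice of coefficients inside the expectation,
keeping the same error term: for all $n,N,M$,
\[
 \E\sup_{A:\,\sigma(A)>0}\frac{\|H_M(A)\|_{\op}-\rho_*(A)}{\sigma(A)}
 \le9\sqrt{\frac{nN}M}.
\]
The same one-sided bound holds for each spectral edge, with a Gaussian tail. As
a function of $nN/M$, the order of this uniform error is optimal: if
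$\min\{n,N\}\to\infty$ and $nN/M\to x\in(0,\infty)$, the supremum is at least
$\frac3{16}\sqrt x-o(1)$ in probability. The proof counts local maxima of a
Gaussian field on tuples of matrices of fixed rank. It uses a duality formula
for block characteristic polynomials.
\end{abstract}

\section{Introduction}

Free semicircular variables describe large independent GUE matrices.
Voiculescu~\cite{Voi} established this for traces of polynomials, and Haagerup
and Thorbj\o rnsen~\cite{HT} for operator norms. By linearization, questions
about norms lead to pencils with matrix coefficients. Quantitative results
usually fix the coefficients first and sample the GUE matrices afterwards.

Here we reverse the order. We ask how well a single sample obeys the free norm
bound for all coefficients of a given size at once. Let $\HH_N$ be the space of
Hermitian $N\times N$ matrices. Let $G_1,\ldots,G_n$ be independent $M\times M$
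GUE matrices with entries of variance one. For
$A=(A_0,\ldots,A_n)\in\HH_N^{n+1}$, put
\[
 H_M(A)=A_0\otimes I_M+\frac1{\sqrt M}\sum_{i=1}^nA_i\otimes G_i,
 \qquad
 \sigma(A)=\Bigl\|\sum_{i=1}^nA_i^2\Bigr\|_{\op}^{1/2}.
\]
The edges of the free model are known explicitly.

\begin{theorem}[Lehner \cite{Leh}; see {\cite[Theorem~1.1]{CY}} for this form]
\label{thm:lehner}
Let $s_1,\ldots,s_n$ be a free semicircular family. The largest and smallest
points of the spectrum of $A_0\otimes1+\sum_iA_i\otimes s_i$ are
\[
 \rho_+(A)=\inf_{Z\succ0}\lambda_{\max}\Bigl(A_0+Z+\sum_{i=1}^nA_iZ^{-1}A_i\Bigr),
 \qquad \rho_-(A)=-\rho_+(-A).
\]
\end{theorem}

The free norm is therefore $\rho_*=\max\{\rho_+,-\rho_-\}$. The main theorem of
Collins and Yamagishi~\cite{CY} states that
\begin{equation}\label{eq:CY}
 \E\|H_M(A)\|_{\op}\le\rho_*(A)+9\sqrt{\frac{nN}M}\,\sigma(A)
\end{equation}
if $A$ is deterministic, $A_1,\ldots,A_n\succeq0$ and $M\ge N$. Their proof is a
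Sudakov--Fernique comparison. They also show that the increment inequality
behind it is false for signed coefficients.

Define the \emph{uniform excess}
\[
 \cE_{n,N,M}=\sup_{A\in\HH_N^{n+1},\ \sigma(A)>0}
 \frac{\max\{\lambda_{\max}(H_M(A))-\rho_+(A),\
 \rho_-(A)-\lambda_{\min}(H_M(A)),\ 0\}}{\sigma(A)} .
\]
Then $\|H_M(A)\|_{\op}\le\rho_*(A)+\sigma(A)\,\cE_{n,N,M}$ for every $A$,
including families that depend on $G_1,\ldots,G_n$.

\begin{theorem}[Main theorem]\label{thm:main}
For all $n,N,M\ge1$,
\[
 \E\,\cE_{n,N,M}\le9\sqrt{\frac{nN}M},
 \qquad\text{and}\qquad
 \PP\{\cE_{n,N,M}\ge t\}\le e^{-Mt^2/8}
 \quad\text{for }t\ge8\sqrt{\frac{nN}M}.
\]
In particular, \eqref{eq:CY} holds for every deterministic Hermitian family and
in all dimensions.
\end{theorem}

The proof gives $8.001$ in place of $9$. The next theorem shows that the
square root cannot be replaced by a function of $nN/M$ of smaller order, either
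at zero or at infinity.

\begin{theorem}[Optimality of the uniform rate]\label{thm:lower}
Suppose that $\min\{n,N\}\to\infty$ and $nN/M\to x\in(0,\infty)$. For every
$c<3/16$, with probability tending to one,
\[
 \cE_{n,N,M}\ge\sup_{A:\,\sigma(A)>0}
 \frac{\|H_M(A)\|_{\op}-\rho_*(A)}{\sigma(A)}\ge c\sqrt x .
\]
\end{theorem}

The main theorem follows from a bound on one random variable that does not
involve the coefficients. For a tuple $B=(B_1,\ldots,B_n)$ of Hermitian
matrices, set
\[
 R_B=[B_1\ \cdots\ B_n],\qquad \rank B=\rank R_B,\qquad
 \nu(B)=\Tr\Bigl(\sum_{i=1}^nB_i^2\Bigr)^{1/2}.
\]
Thus $\nu(B)$ is the trace norm of $R_B$. With $X_i=M^{-1/2}G_i^{\top}$, let
\begin{equation}\label{eq:K}
 K_N=\max\Bigl\{\sum_{i=1}^n\Tr(B_iX_i):\
 B\in\HH_M^n,\ \rank B\le N,\ \nu(B)=\tfrac12\Bigr\}.
\end{equation}

\begin{proposition}[Reduction to low-rank tuples]\label{prop:reduction}
For every realization of the $G_i$ and every Hermitian family $A$ of size at
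most $N$,
\[
 \rho_-(A)-2\sigma(A)(K_N-1)_+\le\lambda_{\min}(H_M(A))
 \le\lambda_{\max}(H_M(A))\le\rho_+(A)+2\sigma(A)(K_N-1)_+ .
\]
If $A_0=0$, then also $\lambda_{\max}(H_M(A))\le K_N\,\rho_+(A)$.
\end{proposition}

\begin{proposition}[Low-rank estimate]\label{prop:tail}
If $\eps\ge4\sqrt{nN/M}$, then $\PP\{K_N\ge1+\eps\}\le e^{-M\eps^2/2}$.
Consequently $2\,\E(K_N-1)_+\le8.001\sqrt{nN/M}$.
\end{proposition}

We record three consequences. The matrix range $\mathcal W_N(T)$ of a
self-adjoint tuple $T$ is the set of its images under unital completely
positive maps into $M_N(\C)$.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] If $n_MN_M=o(M)$, then $\cE_{n_M,N_M,M}\to0$ almost surely.
\item[(b)] Let $A$ be a deterministic Hermitian family of arbitrary size that is
block diagonal, with blocks of size at most $N$. Then \eqref{eq:CY} holds,
whatever the number of blocks.
\item[(c)] If $\eps\ge4\sqrt{nN/M}$, then
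$\mathcal W_N(M^{-1/2}G)\subset(1+\eps)\mathcal W_N(s)$ with probability at
least $1-e^{-M\eps^2/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and the Borel--Cantelli lemma.
In (b), each of $\|H_M\|_{\op}$, $\rho_*$ and $\sigma$ is a maximum over the
blocks, and Proposition~\ref{prop:reduction} applies to every block.

For (c), suppose that $K_N\le1+\eps$ and that
$Y\in\HH_N^n\setminus(1+\eps)\mathcal W_N(s)$. A closed matrix convex set
containing $0$ is separated from any outside point of level $N$ by a monic
pencil of size $N$ \cite[Theorem~5.4]{EW}. This gives $A_1,\ldots,A_n\in\HH_N$
with $(1+\eps)\sum_iA_i\otimes s_i\preceq I$ and
$\sum_iA_i\otimes Y_i\not\preceq I$. By Proposition~\ref{prop:reduction},
$M^{-1/2}\sum_iA_i\otimes G_i\preceq I$. Unital completely positive maps
preserve this inequality, so $Y\notin\mathcal W_N(M^{-1/2}G)$.
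\end{proof}

The closest earlier work is~\cite{CY}. Proposition~\ref{prop:reduction} rests
on the elementary half of the dual form of Lehner's formula proved there. The
random error in their argument is the norm of one Gaussian matrix, whatever the
positive coefficients are, and this suggested the uniform formulation.
Stojnic~\cite{Sto1,Sto2} uses Gaussian comparison for a real symmetric model
with fixed $n$ and $N$; for indefinite coefficients, his comparison addresses
the lower bound on the right edge. Gerhold and Shalit~\cite{GS} proved that
$\mathcal W_N(M^{-1/2}G)\to\mathcal W_N(s)$ for fixed $n$ and $N$, without a
rate.

Much more is known for a single deterministic signed family. Intrinsic freeness
\cite{BBvH,BCSvH} gives a two-sided error of order
$\sigma(N/M)^{1/4}(\log NM)^{3/4}$, and the upper bounds of that theory were
recently sharpened by Fock space methods~\cite{BKNPW}. Chen, Garza-Vargas and
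van Handel \cite[Theorem~1.1]{CGVvH} show that, for $0<\eps\le1$,
\[
 \PP\{\|H_M(A)\|_{\op}\ge(1+\eps)\rho_*(A)\}\le\frac M{c\eps}e^{-cM\eps^2}
 \qquad\text{if }N\le e^{cM\eps^2},
\]
where $c$ depends on $n$. For one family this dependence on $N$ is better than
that of \eqref{eq:CY}, and we do not claim to improve it in general. It does
not give Theorem~\ref{thm:main}. A net of coefficient families has size
exponential in $nN^2$, while the speed $M$ in the tail is already optimal for
one GUE matrix. A union bound therefore stops at $nN^2=o(M)$, whereas
Theorem~\ref{thm:main} reaches $nN=o(M)$. These estimates also depend on the
total size of the coefficients, which does not appear in
Corollary~\ref{cor:main}(b).

We gain over the union bound by using optimality in the coefficients. Suppose
that a maximizer in \eqref{eq:K} has rank $k$ and value $1+\eps$. Its
first-order conditions say that the compression of $X_i$ to its support equals
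$(1+\eps)(U_i+U_i^*)$, where $\sum_iU_iU_i^*=I_k$. The excess $\eps$ is then
present in all $k$ dimensions. We show that this costs $e^{-kM\eps^2}$, which
outweighs the $nk^2$ parameters once $\eps^2$ is a large multiple of $nk/M$.
Signs play no role in this computation.

Bounding a Gaussian maximum by counting critical points is a standard method
for spin glasses and tensor norms \cite{Fyo,ABC,DM}. The link between the
resulting determinants and the matrix Dyson equation~\cite{HRS} is developed
in~\cite{BBM}. We need a non-asymptotic determinant bound, and we derive it
from a block version of the GUE duality for characteristic
polynomials~\cite{BH}.

Section~\ref{sec:setup} contains conventions and three preliminary lemmas.
Section~\ref{sec:reduction} proves Proposition~\ref{prop:reduction}. The
Kac--Rice density is computed in Section~\ref{sec:density} and estimated in
Sections~\ref{sec:det} and~\ref{sec:hessian}. Section~\ref{sec:proof} proves
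Proposition~\ref{prop:tail} and Theorem~\ref{thm:main}.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Setup and preliminaries}\label{sec:setup}

Matrix spaces carry the real inner product $\ip ST=\Rea\Tr(S^*T)$ and its norm
$\|\cdot\|_F$. For tuples we sum over the components. A \emph{normalized GUE
tuple} of size $M$ is a centered Gaussian vector in $\HH_M^n$ whose covariance
is $1/M$ times the identity. The tuple $X$ is of this kind. Identifying
$e_a\otimes e_b$ with the matrix unit $e_ae_b^\top$, we view $H_M(A)$ as the
operator
\begin{equation}\label{eq:action}
 S\longmapsto A_0S+\sum_{i=1}^nA_iSX_i\qquad\text{on }M_{N,M}(\C).
\end{equation}
We write $\det_{\R}$ for the determinant of a real-linear map. A Hermitian
complex-linear map $\cB$ has $\det_\R\cB=(\det\cB)^2$.

We use only the upper bound in the Kac--Rice formula \cite[Chapter~6]{AW}. It
needs no assumption on the Hessian.

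\begin{lemma}[Kac--Rice inequality]\label{lem:KR}
Let $X$ be a centered Gaussian vector in a Euclidean space $E$, with covariance
a positive multiple of the identity. Let $\iota:\mathcal M\to E$ be a smooth
immersion, let $\psi:\mathcal M\to\R$ be smooth, and put
$L(x)=\ip{\iota(x)}X-\psi(x)$. In a chart, let $p_x$ be the density of
$\nabla L(x)$. Then the measure
\[
 \mu(dx)=p_x(0)\,
 \E\bigl[\det(-\nabla^2L(x))\,\one_{\nabla^2L(x)\prec0}\bigm|\nabla L(x)=0\bigr]\,dx
\]
does not depend on the chart. The probability that $L$ has a local maximum in a
Borel set $\mathcal U$ is at most $\mu(\mathcal U)$.
\end{lemma}

\begin{proof}
A change of coordinates with Jacobian $j$ multiplies $p_x(0)$ by $|j|^{-1}$ and
the determinant at a critical point by $j^2$. Hence $\mu$ is well defined, and
it suffices to work in a small chart.

Let $J_x$ be the derivative of $\iota$, and let $O_x$ be a smooth family of
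linear isometries onto $\ker J_x^\top$. The solutions of $\nabla L(x)=0$ are
$X(x,z)=X_0(x)+O_xz$, with $X_0(x)$ in the range of $J_x$. Differentiating
$J_x^\top X(x,z)=\nabla\psi(x)$ gives $J_x^\top\partial_xX=-\nabla^2L$. So
$(x,z)\mapsto X(x,z)$ has Jacobian $|\det\nabla^2L|\det(J_x^\top J_x)^{-1/2}$.
By the area formula, the Gaussian measure of the image of
$\{x\in\mathcal U,\ \nabla^2L\preceq0\}$ is at most the integral over this set
of the Jacobian times the Gaussian density. That density factors over $X_0(x)$
and $z$, and the integral equals $\mu(\mathcal U)$.
\end{proof}

Let $1\le k\le M$ and $m=M-k$. Near $\C^k\oplus0$, we parametrize the
$k$-dimensional subspaces of $\C^M$ as the ranges of $W_\phi^*$, where
\[
 W_\phi=(I_k+\phi\phi^*)^{-1/2}[\,I_k\ \ \phi\,],\qquad\phi\in M_{k,m}(\C).
\]
The unitarily invariant measure on the Grassmannian that equals $d\phi$ at
$\phi=0$ has the classical total mass
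$V_{k,M}=\pi^{km}\prod_{j=0}^{k-1}j!/(m+j)!$.

\begin{lemma}[Volume of the Grassmannian]\label{lem:volume}
We have $(M/\pi)^{km}\,V_{k,M}\le e^{kM}(k/M)^{k^2/2}$.
\end{lemma}

\begin{proof}
For $0\le j<k$, Stirling's bound gives
$(m+j)!\ge M!/M^{k-j}\ge M^{m+j+1/2}e^{-M}$. Also $j!\le k^{j+1/2}$. Multiply
over $j$ and use $\sum_{j<k}(j+\frac12)=k^2/2$.
\end{proof}

The next lemma lets us replace a function of a resolvent by a polynomial.

\begin{lemma}[Complex shift]\label{lem:shift}
Let $\cB\succ0$ and $0\preceq v\preceq I$ be matrices of the same size, and let
$\tau>0$. Then
\[
 (\det\cB)^2\exp\bigl(-\Tr[v\log(I+\tau\cB^{-1})]\bigr)
 \le\bigl|\det\bigl(\cB+\tau(\ii I-v/2)\bigr)\bigr|^2 .
\]
\end{lemma}

\begin{proof}
Put $T=\frac\tau2(\cB+\ii\tau I)^{-1}v$, so that $\|T\|_{\op}\le\frac12$. For
$|z|\le\frac12$ we have $|\log(1-z)+z|\le|z|^2$. The squared moduli of the
eigenvalues of $T$ sum to at most $\|T\|_F^2$. Hence
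\[
 \log|\det(I-T)|^2\ge-2\Rea\Tr T-2\|T\|_F^2 .
\]
Work in an eigenbasis of $\cB$, with eigenvalues $\lambda_j$, and put
$x_j=\tau/\lambda_j$ and $w_j=1+x_j^2$. The logarithm of the right side of the
claim, minus that of the left side, is at least
\[
 \sum_j\Bigl[\log w_j-\frac{x_j^2}{2w_j}
 +v_{jj}\Bigl(\log(1+x_j)-\frac{x_j}{w_j}\Bigr)\Bigr].
\]
Now $\log w_j\ge x_j^2/w_j$, and
$\log(1+x_j)-x_j/w_j\ge(\log(1+x_j)-x_j)/w_j\ge-x_j^2/(2w_j)$. Since
$0\le v_{jj}\le1$, every term is nonnegative.
\end{proof}

\section{A variational problem over low-rank tuples}\label{sec:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $\|S\|_F=1$, and put $C=SS^*$ and $B_i=S^*A_iS$. Then $\rank B\le N$, so
\eqref{eq:action} and \eqref{eq:K} give
\[
 \ip S{H_M(A)S}=\Tr(A_0C)+\ip BX\le\Tr(A_0C)+2K_N\,\nu(B).
\]
For $Z\succ0$ we have
$R_B=(Z^{1/2}S)^*[Z^{-1/2}A_1S\ \cdots\ Z^{-1/2}A_nS]$. The Cauchy--Schwarz
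inequality for the trace norm yields
\[
 \nu(B)^2\le\Tr(CZ)\,\Tr\Bigl(C\sum_iA_iZ^{-1}A_i\Bigr).
\]
Taking $Z=I$ shows that $\nu(B)\le\sigma(A)$. Using $2\sqrt{ab}\le a+b$ and
optimizing over $Z$ shows that $\Tr(A_0C)+2\nu(B)\le\rho_+(A)$. Both bounds on
$\lambda_{\max}$ follow. For $\lambda_{\min}$, replace $A$ by $-A$.
\end{proof}

To remove the normalization in \eqref{eq:K}, we introduce the Gaussian field
\[
 L(B)=\ip BX-\nu(B)^2 .
\]
If $\rank B\le N$, then $L(B)\le2K_N\nu(B)-\nu(B)^2\le K_N^2$. Equality holds
at $2K_N$ times a maximizer in \eqref{eq:K}. Let $\mathcal M_k$ be the set of
tuples of rank $k$ in $\HH_M^n$. We have shown the following.

\begin{lemma}\label{lem:maximizer}
If $K_N>0$, then for some $1\le k\le\min\{N,M\}$ the restriction of $L$ to
$\mathcal M_k$ has a maximum at a point where $\nu=K_N$.
\end{lemma}

\section{The Kac--Rice density}\label{sec:density}

Fix $1\le k\le M$, and put
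\[
 m=M-k,\qquad d=nk^2,\qquad p=(n-1)k^2 .
\]
Let $\mathcal O\subset\HH_k^n$ be the open set of tuples of rank $k$. The norm
$\nu$ is smooth on $\mathcal O$. Sending a tuple $B$ to the range of $R_B$ makes
$\mathcal M_k$ a bundle over the Grassmannian with fiber $\mathcal O$. We use
the chart $(B,\phi)\mapsto(W_\phi^*B_iW_\phi)_{i=1}^n$.

For $B\in\mathcal O$ define
\begin{gather*}
 \Sigma=\Bigl(\sum_iB_i^2\Bigr)^{1/2},\qquad\kappa=\nu(B),\qquad
 U=[U_1\ \cdots\ U_n]=\Sigma^{-1}R_B,\\
 a_i=\Sigma^{-1/2}B_i\Sigma^{-1/2},\qquad \Omega=I_k+\sum_ia_i^2 .
\end{gather*}
Then $UU^*=I_k$, and $U_i$ is similar to the Hermitian matrix $a_i$. Hence
$\sum_i\Tr a_i^2=\sum_i\Tr U_i^2\le\|U\|_F^2=k$, so
\begin{equation}\label{eq:omega}
 k\le\Tr\Omega\le2k .
\end{equation}
The derivative of $\nu$ in a direction $D\in\HH_k^n$ is $\ip U{R_D}$. Therefore
\begin{equation}\label{eq:gradient}
 \nabla(\nu^2)(B)=\bigl(\kappa(U_i+U_i^*)\bigr)_{i=1}^n,
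 \qquad \|\nabla(\nu^2)(B)\|_F^2=2\kappa^2\Tr\Omega .
\end{equation}
Let $q(D)=\frac12\nabla^2(\nu^2)(B)[D,D]$, and let $\mathcal O_+\subset\mathcal O$
be the open set on which $q$ is positive definite.

Split the random matrices according to $\C^M=\C^k\oplus\C^m$:
\[
 X_i=\begin{pmatrix}Y_i&\Gamma_i\\ \Gamma_i^*&X_i'\end{pmatrix},
 \qquad
 \Gamma=\begin{bmatrix}\Gamma_1\\ \vdots\\ \Gamma_n\end{bmatrix}\in M_{nk,m}(\C).
\]
The blocks $Y$, $\Gamma$ and $X'$ are independent. The entries of $\Gamma$ are
independent complex Gaussians of variance $1/M$. Define a Hermitian operator on
$M_{k,m}(\C)$ by
\[
 \cB\xi=\kappa\Omega\xi-\sum_ia_i\xi X_i' .
\]
For $B\in\mathcal O_+$, define a real symmetric operator $\cS$ on the same
space by
\begin{equation}\label{eq:S}
 \ip\xi{\cS\xi}=\min_{D\in\HH_k^n}Q(D,\xi),\qquad
 Q(D,\xi)=q(D)-2\ip\xi{\Sigma^{-1/2}R_D\Gamma}+\ip\xi{\cB\xi}.
\end{equation}
Finally, put
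\[
 \mathcal J(B)=\E\bigl[{\det}_\R\cS\;\one_{\cS\succ0}\bigm|U\Gamma=0\bigr],
\]
with $\mathcal J(B)=1$ when $m=0$.

\begin{proposition}[Density of local maxima]\label{prop:density}
The probability that $L|_{\mathcal M_k}$ has a local maximum with
$\nu\ge\kappa_0$ is at most
\[
 e^{kM}\Bigl(\frac kM\Bigr)^{k^2/2}\Bigl(\frac M{2\pi}\Bigr)^{d/2}
 \int_{\mathcal O_+\cap\{\kappa\ge\kappa_0\}}
 e^{-M\kappa^2\Tr\Omega}\,\mathcal J(B)\,\det\nabla^2(\nu^2)(B)\,dB .
\]
\end{proposition}

\begin{proof}
Expanding $W_\phi X_iW_\phi^*$ gives
\[
 L=\ip BY-\nu(B)^2+2\ip\phi{R_B\Gamma}
 +\sum_i\ip\phi{B_i\phi X_i'-B_iY_i\phi}+O(\|\phi\|_F^3).
\]
The gradient at $(B,0)$ is thus $(Y-\nabla(\nu^2)(B),\,2\Sigma U\Gamma)$. It is
a nondegenerate Gaussian vector. By unitary invariance, the inclusion of
$\mathcal M_k$ is therefore an immersion everywhere, and Lemma~\ref{lem:KR}
applies. By \eqref{eq:gradient}, the density of the gradient at zero is
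\begin{equation}\label{eq:p0}
 \Bigl(\frac M{2\pi}\Bigr)^{d/2}e^{-M\kappa^2\Tr\Omega}
 \Bigl(\frac M\pi\Bigr)^{km}2^{-2km}(\det\Sigma)^{-2m}.
\end{equation}

When the gradient vanishes, $Y_i=\kappa(U_i+U_i^*)$ and $U\Gamma=0$. In that case
\[
 \sum_iB_iY_i=\kappa\Bigl(\sum_iB_i\Sigma^{-1}B_i+\Sigma\Bigr)
 =\kappa\,\Sigma^{1/2}\Omega\Sigma^{1/2}.
\]
So the second-order Taylor term of $-L$ in the direction $(D,\phi)$ is
$Q(D,\Sigma^{1/2}\phi)$. It is positive definite exactly when
$B\in\mathcal O_+$ and $\cS\succ0$. The Schur complement formula then gives
\begin{equation}\label{eq:hess}
 \det(-\nabla^2L)=\det\nabla^2(\nu^2)(B)\cdot2^{2km}(\det\Sigma)^{2m}\,{\det}_\R\cS .
\end{equation}

The measure $\mu$ of Lemma~\ref{lem:KR} is unitarily invariant. So is the
product of the Grassmannian measure with Lebesgue measure on the fibers, and
this product equals $dB\,d\phi$ at $\phi=0$. Thus $\mu\{\nu\ge\kappa_0\}$ is
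$V_{k,M}$ times the integral over the fiber $\phi=0$. Multiply \eqref{eq:p0} by
\eqref{eq:hess} and apply Lemma~\ref{lem:volume}.
\end{proof}

\section{The block determinant estimate}\label{sec:det}

This section bounds the second moment of a block characteristic polynomial.
The map $\beta$ below may have negative eigenvalues. They only change the phases
of some auxiliary Gaussian variables.

\begin{lemma}[Second moment of the determinant]\label{lem:det}
Let $b_1,\ldots,b_n\in\HH_k$ and $\beta(S)=\sum_ib_iSb_i$. Assume that
$\Lambda=\sum_{j\ge0}\Tr\beta^j(I)$ is finite. Let $\widehat X$ be a normalized
GUE tuple of size $m\ge1$. For $\Delta\in M_k(\C)$, put
\[
 f=\det\Bigl((I+\beta(I)+\Delta)\otimes I_m-\sum_ib_i\otimes\widehat X_i\Bigr).
\]
Then
\[
 \log\E|f|^2\le m\Tr\beta(I)+2m\Rea\Tr\Delta+2\Lambda\bigl(k+m\|\Delta\|_{\op}^2\bigr).
\]
\end{lemma}

\begin{proof}
It suffices to prove
\begin{equation}\label{eq:first}
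 |\E f|\le\exp\Bigl(\frac m2\Tr\beta(I)+m\Rea\Tr\Delta
 +\Lambda\bigl(\tfrac k2+m\|\Delta\|_{\op}^2\bigr)\Bigr).
\end{equation}
Indeed, $|f|^2$ is the determinant associated with $b_i\oplus b_i$ and
$\Delta\oplus\Delta^*$, for which $k$ and $\Lambda$ are doubled.

\emph{Step 1: the spectrum of $\beta$.} The map $\beta$ is symmetric on $\HH_k$.
Let $(E_\alpha)$ be an orthonormal eigenbasis, with eigenvalues
$\lambda_\alpha$, and put $\Delta_\alpha=\Tr(E_\alpha\Delta)$. For a word $w$ in
$\{1,\ldots,n\}$, let $b_w$ be the corresponding product. Then
$\beta^j(S)=\sum_{|w|=j}b_wSb_w^*$ and
$\Tr\beta^j(I)=\sum_{|w|=j}\|b_w\|_F^2$. By Cauchy--Schwarz,
\[
 \sum_\alpha\lambda_\alpha^j=\sum_{|w|=j}|\Tr b_w|^2\le k\Tr\beta^j(I),
 \qquad
 \sum_\alpha\lambda_\alpha^j|\Delta_\alpha|^2
 =\Tr(\Delta^*\beta^j(\Delta))\le\|\Delta\|_{\op}^2\Tr\beta^j(I).
\]
Summing over even $j$ shows that $|\lambda_\alpha|<1$ for all $\alpha$, and that
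\begin{equation}\label{eq:spectrum}
 \sum_\alpha\frac{\frac12+m|\Delta_\alpha|^2}{1-\lambda_\alpha^2}
 \le\Lambda\bigl(\tfrac k2+m\|\Delta\|_{\op}^2\bigr).
\end{equation}

\emph{Step 2: duality.} Choose $c_\alpha\in\C$ with
$c_\alpha^2=-\lambda_\alpha/m$. Put $\Xi=\sum_\alpha c_\alpha g_\alpha E_\alpha$,
where the $g_\alpha$ are independent standard real Gaussians. Evaluating
$\beta(S)=\sum_\alpha\lambda_\alpha\Tr(E_\alpha S)E_\alpha$ on matrix units gives
\[
 \E\,\Xi_{ru}\Xi_{ts}=-\frac1m\sum_i(b_i)_{rs}(b_i)_{tu}.
\]
We claim that for every $\omega\in M_k(\C)$,
\begin{equation}\label{eq:duality}
 \E\det\Bigl(\omega\otimes I_m-\sum_ib_i\otimes\widehat X_i\Bigr)
 =\E\det(\omega+\Xi)^m .
\end{equation}
Regard $\det$ as a polynomial in the entries of a $km\times km$ matrix. By
Wick's formula, the two sides are the values at $\omega\otimes I_m$ of
$e^{\mathcal D_1}\det$ and $e^{\mathcal D_2}\det$, where
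\[
 \mathcal D_1=\frac1{2m}\sum(b_i)_{rs}(b_i)_{tu}\,\partial_{rx,sy}\,\partial_{ty,ux},
 \qquad
 \mathcal D_2=-\frac1{2m}\sum(b_i)_{rs}(b_i)_{tu}\,\partial_{rx,ux}\,\partial_{ty,sy}.
\]
The sums run over $i\le n$, over $r,s,t,u\le k$ and over $x,y\le m$. A second
derivative of the determinant changes sign when its two column indices are
exchanged. Thus $\mathcal D_1\det=\mathcal D_2\det$. The two operators commute,
so $\mathcal D_1^j\det=\mathcal D_2^j\det$ for all $j$. This proves
\eqref{eq:duality}.

\emph{Step 3: translation.} For a polynomial $P$ and a complex vector $h$, we
have $\E P(g)=\E[P(g+h)e^{-h\cdot g-h\cdot h/2}]$, where the dot product is
bilinear. Take $h_\alpha=mc_\alpha\Tr E_\alpha$. This translates $\Xi$ by
$-\beta(I)$. Moreover $h\cdot g=m\Tr\Xi$ and $h\cdot h=-m\Tr\beta(I)$. Hence
\[
 \E f=e^{\frac m2\Tr\beta(I)}\,\E\bigl[\det(I+\Delta+\Xi)^me^{-m\Tr\Xi}\bigr].
\]
Applying $\log y\le y-1$ to the eigenvalues of $(I+T)^*(I+T)$ gives
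$|\det(I+T)|\le\exp(\Rea\Tr T+\frac12\|T\|_F^2)$ for any matrix $T$. Therefore
\[
 |\E f|\le e^{\frac m2\Tr\beta(I)+m\Rea\Tr\Delta}
 \prod_\alpha\E\exp\Bigl(\frac m2|\Delta_\alpha+c_\alpha g_\alpha|^2\Bigr).
\]
Since $m|c_\alpha|^2=|\lambda_\alpha|$, a one-dimensional Gaussian integral
bounds the logarithm of the factor with index $\alpha$ by
\[
 \frac12\log\frac1{1-|\lambda_\alpha|}+\frac{m|\Delta_\alpha|^2}{2(1-|\lambda_\alpha|)}
 \le\frac{\frac12+m|\Delta_\alpha|^2}{1-\lambda_\alpha^2}.
\]
Here we used $\log y\le y/2$. Now \eqref{eq:spectrum} gives \eqref{eq:first}.
\end{proof}

To put $\cB$ in the form required by Lemma~\ref{lem:det}, we solve a matrix
Dyson equation. We return to the notation of Section~\ref{sec:density} and write
$\eta(S)=\frac mM\sum_ia_iSa_i$.

\begin{lemma}[Dyson normalization]\label{lem:dyson}
Assume that $\eps=\kappa-1>0$. There is $Z\in\HH_k$ such that
\[
 Z+\eta(Z^{-1})=\kappa\Omega,\qquad\kappa I\preceq Z\preceq\kappa\Omega .
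\]
Put $\Theta=I-Z^{-1}$ and $b_i=\sqrt{m/M}\,Z^{-1/2}a_iZ^{-1/2}$, and define
$\beta$ and $\Lambda$ as in Lemma~\ref{lem:det}. Then
$\Lambda\le(\kappa/\eps)\Tr\Theta$, and
\begin{equation}\label{eq:leading}
 m\bigl(2\log\det Z+\Tr\beta(I)\bigr)
 \le M\kappa^2\Tr\Omega-kM-kM\eps^2+k^2-M\eps\Tr\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
 P=\kappa\Omega-I-\eta(I)=\eps\Omega+\frac kM(\Omega-I)\succeq\eps\Omega .
\]
The map $Z\mapsto\kappa\Omega-\eta(Z^{-1})$ preserves order, is bounded above by
$\kappa\Omega$, and sends $I$ to $I+P\succeq\kappa I$. Its iterates starting
from $I$ increase to the required fixed point. The equation for $Z$ can be
written as
\begin{equation}\label{eq:theta}
 \eta(\Theta)=Z-I-P .
\end{equation}

We have $Z^{-1/2}\Theta Z^{-1/2}\preceq\Theta$ and $P\succeq(\eps/\kappa)Z$.
Hence
\[
 \beta(\Theta)\preceq Z^{-1/2}\eta(\Theta)Z^{-1/2}\preceq\Theta-\frac\eps\kappa I .
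\]
Applying $\beta^j$ and summing over $j$ gives
$(\eps/\kappa)\sum_j\beta^j(I)\preceq\Theta$. This is the bound on $\Lambda$.

Next, the symmetry of $\eta$ and \eqref{eq:theta} give
\begin{align*}
 \Tr\beta(I)&=\Tr[(I-\Theta)\eta(I-\Theta)]
 =\Tr\eta(I)-\Tr[(2I-\Theta)\eta(\Theta)]\\
 &=\Tr\eta(I)+2\Tr P-\Tr(P\Theta)-\Tr(Z-Z^{-1}).
\end{align*}
Since $2\log z\le z-1/z$ for $z\ge1$, and $P\succeq\eps I$, we obtain
\[
 0\le2\log\det Z+\Tr\beta(I)
 \le(1+2\eps)\Tr\Omega-k+\frac kM(\Tr\Omega-k)-\eps\Tr\Theta .
\]
Now use $1+2\eps=\kappa^2-\eps^2$, the bounds \eqref{eq:omega}, and $m\le M$.
\end{proof}

\section{Control of the Hessian}\label{sec:hessian}

The simple bound $\cS\preceq\cB$ would cost a logarithmic factor in
Theorem~\ref{thm:main}. To avoid it, we use directions $D$ in which the form $q$
is explicit. They produce the factor $(\eps/\kappa)^p$ in
Proposition~\ref{prop:hessian}.

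\begin{lemma}[Explicit coefficient directions]\label{lem:directions}
Let $B\in\mathcal O_+$. There are $\zeta_1,\ldots,\zeta_p\in M_{k,nk}(\C)$,
depending only on $B$ and orthonormal for the real inner product, such that
$\zeta_jU^*=0$ and, whenever $U\Gamma=0$,
\begin{equation}\label{eq:Sbound}
 \ip\xi{\cS\xi}\le\ip\xi{\cB\xi}-\frac1\kappa\sum_{j=1}^p\ip\xi{\zeta_j\Gamma}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $D\in\HH_k^n$ put $E=R_DU^*$. The number $\Tr(E\Sigma)=\sum_i\Tr(D_iB_i)$ is
real. Hence $E=E^*$ amounts to at most $k^2-1$ real linear conditions on $D$.
So the space $\mathcal V$ of those $D$ for which $E$ is Hermitian and traceless
has dimension at least $d-k^2=p$.

For $D\in\mathcal V$ put $\zeta=\Sigma^{-1/2}(R_D-EU)$. Then $\zeta U^*=0$, and
\[
 R_{B+tD}R_{B+tD}^*=(\Sigma+tE)^2+t^2\,\Sigma^{1/2}\zeta\zeta^*\Sigma^{1/2}.
\]
The gradient of $T\mapsto\Tr T^{1/2}$ is $\frac12T^{-1/2}$. Thus
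$\nu(B+tD)=\kappa+\frac{t^2}2\|\zeta\|_F^2+O(t^3)$, which means that
$q(D)=\kappa\|\zeta\|_F^2$. Since $q$ is positive definite, the linear map
$D\mapsto\zeta$ is injective on $\mathcal V$. Choose $\zeta_1,\ldots,\zeta_p$
orthonormal in its image. If $U\Gamma=0$ and $D\in\mathcal V$, then
\[
 Q(D,\xi)=\kappa\|\zeta\|_F^2-2\ip\xi{\zeta\Gamma}+\ip\xi{\cB\xi}.
\]
Minimizing over the real span of the $\zeta_j$ gives \eqref{eq:Sbound}.
\end{proof}

\begin{proposition}[Conditional determinant]\label{prop:hessian}
Let $B\in\mathcal O_+$, and assume that $\eps=\kappa-1\ge4\sqrt{nk/M}$. Then
\[
 \mathcal J(B)\le\Bigl(\frac\eps\kappa\Bigr)^p
 \exp\bigl(M\kappa^2\Tr\Omega-kM-kM\eps^2+2p+3k^2\bigr).
\]
\end{proposition}

\begin{proof}
If $m=0$, then $\eps\ge4$, and the right side is at least one by
\eqref{eq:omega}. Assume that $m\ge1$. Matrices such as $\zeta_j$ act by left
multiplication on matrices with $m$ columns.

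\emph{Step 1: separating the coefficient directions.} Suppose that $\cS\succ0$
and $U\Gamma=0$. By \eqref{eq:Sbound}, both $\cB$ and the $p\times p$ matrix
\[
 \mathcal K=I_p-\frac1\kappa\bigl(\ip{\zeta_j\Gamma}{\cB^{-1}\zeta_l\Gamma}\bigr)_{j,l}
\]
are positive definite, and $\det_\R\cS\le(\det\cB)^2\det\mathcal K$. Apply
$y\le te^{y/t}$, with $t=\eps/\kappa$, to the eigenvalues of $\mathcal K$:
\[
 \det\mathcal K\le\Bigl(\frac\eps\kappa\Bigr)^p
 \exp\Bigl(\frac{\kappa p}\eps
 -\frac1\eps\sum_j\ip{\zeta_j\Gamma}{\cB^{-1}\zeta_j\Gamma}\Bigr).
\]
In this upper bound we may enlarge the event $\{\cS\succ0\}$ to
$\{\cB\succ0\}$, which depends only on $X'$.

\emph{Step 2: integration over $\Gamma$.} Put
\[
 T_j=\frac{\zeta_j}{\sqrt{2nk}},\qquad v=\sum_jT_jT_j^*\in\HH_k,\qquad
 \tau=\frac{2nk}{\eps M}\le\frac\eps8 .
\]
Over a full real orthonormal basis of $M_{k,nk}(\C)$, the sums of $\zeta^*\zeta$
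and $\zeta\zeta^*$ are $2kI_{nk}$ and $2nkI_k$. Therefore
$\sum_jT_j^*T_j\preceq I$ and $0\preceq v\preceq I$. Also $\Tr v=p/(2nk)$.

Since $\zeta_jU^*=0$, conditioning on $U\Gamma=0$ does not change the joint law
of the $\zeta_j\Gamma$. On $\{\cB\succ0\}$, Gaussian integration gives
\begin{align*}
 \E_\Gamma\exp\Bigl(-\frac1\eps\sum_j\ip{\zeta_j\Gamma}{\cB^{-1}\zeta_j\Gamma}\Bigr)
 &=\det\Bigl(I+\tau\sum_jT_j^*\cB^{-1}T_j\Bigr)^{-1}\\
 &\le\exp\bigl(-\Tr[(v\otimes I_m)\log(I+\tau\cB^{-1})]\bigr).
\end{align*}
For the inequality, let $e$ be a unit eigenvector of $\sum_jT_j^*\cB^{-1}T_j$.
The spectral measures of $\cB^{-1}$ at the vectors $T_je$ have total mass at
most one. Apply Jensen's inequality to the concave function $\log(1+\tau y)$,
which vanishes at zero, and sum over an eigenbasis.

With $\delta=\tau(\ii I_k-v/2)$, Lemma~\ref{lem:shift} now yields
\begin{equation}\label{eq:J}
 \mathcal J(B)\le\Bigl(\frac\eps\kappa\Bigr)^pe^{\kappa p/\eps}\,
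 \E|\det(\cB+\delta\otimes I_m)|^2 .
\end{equation}

\emph{Step 3: integration over $X'$.} The matrix of $\cB$ is
$\kappa\Omega\otimes I_m-\sum_ia_i\otimes(X_i')^\top$. The matrices
$\widehat X_i=\sqrt{M/m}\,(X_i')^\top$ form a normalized GUE tuple. Take $Z$,
$\Theta$ and $b_i$ from Lemma~\ref{lem:dyson}, and put
$\Delta=Z^{-1/2}\delta Z^{-1/2}$. Since
$Z^{-1/2}\kappa\Omega Z^{-1/2}=I+\beta(I)$, we have
$\det(\cB+\delta\otimes I_m)=(\det Z)^mf$, with $f$ as in Lemma~\ref{lem:det}.
That lemma and \eqref{eq:J} bound $\log[(\kappa/\eps)^p\mathcal J(B)]$ by
\begin{equation}\label{eq:three}
 m\bigl(2\log\det Z+\Tr\beta(I)\bigr)
 +\Bigl(\frac{\kappa p}\eps+2m\Rea\Tr\Delta\Bigr)
 +2\Lambda\bigl(k+m\|\Delta\|_{\op}^2\bigr).
\end{equation}

Write $\theta=\Tr\Theta\in[0,k]$. We have
$2m\Rea\Tr\Delta=-m\tau\Tr[v(I-\Theta)]$ and $m\tau\Tr v=(1-k/M)p/\eps$. Since
$k/M\le\sqrt{k/M}\le\eps$, the second term of \eqref{eq:three} is at most
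\[
 p\Bigl(1+\frac k{M\eps}\Bigr)+M\tau\theta\le2p+\frac18M\eps\theta .
\]
Next, $\Lambda\le\kappa\theta/\eps$ and
$\|\Delta\|_{\op}^2\le\frac54\tau^2/\kappa^2$. Since $16k\le M\eps^2$, the third
term is at most
\[
 2k\theta+\frac{2k\theta}\eps+\frac{5M\tau^2\theta}{2\eps}
 \le2k^2+\frac14M\eps\theta .
\]
The first term is bounded by \eqref{eq:leading}. Its contribution
$-M\eps\theta$ absorbs both multiples of $M\eps\theta$ above, and the claim
follows.
\end{proof}

\section{Integration and proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $\eps_0\ge4\sqrt{nN/M}$ and $1\le k\le\min\{N,M\}$. Let $\pi_k$ be the
probability that $L|_{\mathcal M_k}$ has a local maximum with
$\nu\ge1+\eps_0$. As before, write $\eps=\kappa-1$. For $\eps\ge\eps_0$ we have
$\sqrt{k/M}\le\min\{1,\eps\}\le2\eps/\kappa$. Also $p+k^2=d$ and
$2p+3k^2+k^2\log2\le4d$. Propositions~\ref{prop:density} and~\ref{prop:hessian}
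therefore give
\begin{equation}\label{eq:pik}
 \pi_k\le\int_{\mathcal O_+\cap\{\eps\ge\eps_0\}}
 \Bigl(\frac{M\eps^2}{2\pi\kappa^2}\Bigr)^{d/2}e^{4d-kM\eps^2}
 \det\nabla^2(\nu^2)(B)\,dB .
\end{equation}

The map $\nabla(\nu^2)$ is injective on $\mathcal O_+$. Indeed, a convex
function with equal gradients at two points is affine between them, which is
impossible if its Hessian is positive definite at one of them. By
\eqref{eq:omega} and \eqref{eq:gradient}, this map sends
$\{\kappa\le\bar\kappa\}$ into the ball of radius $2\bar\kappa\sqrt k$. A ball of
radius $r$ in $\R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence
\[
 \int_{\mathcal O_+\cap\{\kappa\le\bar\kappa\}}\det\nabla^2(\nu^2)(B)\,dB
 \le\Bigl(\frac{8\pi ek\bar\kappa^2}d\Bigr)^{d/2}.
\]

Put $u_0=M\eps_0^2/(nk)\ge16$. Divide the domain of \eqref{eq:pik} into the
shells $u\le M\eps^2/(nk)<u+1$, for $u=u_0,u_0+1,\ldots$. On such a shell,
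$kM\eps^2\ge du$, and $\eps/\kappa$ is at most its value at the outer boundary.
The shell therefore contributes at most
\[
 \bigl(4e(u+1)\bigr)^{d/2}e^{4d-du}\le4^{-d}e^{-du/2}.
\]
This inequality is equivalent to $64(u+1)\le e^{u-9}$. It holds for $u\ge16$
because $1088<e^7$. Summing over the shells gives
\[
 \pi_k\le\frac{4^{-d}e^{-kM\eps_0^2/2}}{1-e^{-1/2}}\le3\cdot4^{-k}e^{-M\eps_0^2/2}.
\]
By Lemma~\ref{lem:maximizer},
$\PP\{K_N\ge1+\eps_0\}\le\sum_k\pi_k\le e^{-M\eps_0^2/2}$.

Finally, take $\eps_0=4\sqrt{nN/M}$. Integrating the tail gives
\[
 \E(K_N-1)_+\le\eps_0+\frac{e^{-M\eps_0^2/2}}{M\eps_0}
 \le\Bigl(4+\frac{e^{-8}}4\Bigr)\sqrt{\frac{nN}M}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:reduction} shows that $\cE_{n,N,M}\le2(K_N-1)_+$. Both
assertions now follow from Proposition~\ref{prop:tail}, with $\eps=t/2$ for the
tail bound.
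\end{proof}

\section{Failure of any faster uniform rate}\label{sec:lower}

We construct coefficients from compressions of the GUE matrices themselves.
Aligning the coefficients with the random matrices is the idea behind Pisier's
obstruction to strong convergence~\cite{Pis}; see also
\cite[Appendix~A]{CGVvH}. We attach an additional small block, so that even a
weak alignment moves the edge to first order. Limits of random quantities in
this section are in probability.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose integers $\ell\to\infty$ with $\ell=o(\min\{n,N\})$, and put
\[
 r=\lfloor N/(\ell+1)\rfloor,\qquad k=r\ell,\qquad n'=n-\ell .
\]
Then $r+k\le N$, $n'k/M\to x$ and $k/M\to0$. We construct a family of size
$r+k$. Padding it with zeros changes none of $\|H_M\|_{\op}$, $\rho_*$ and
$\sigma$.

\emph{Step 1: the coefficients.} Let $J_1,\ldots,J_\ell:\C^r\to\C^k$ be
isometries with orthogonal ranges. Let $W_0=[\,I_r\ \ 0\,]\in M_{r,M}(\C)$, and put
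\[
 \Phi=\sum_{j\le\ell}J_jW_0X_j\in M_{k,M}(\C).
\]
Write $\Phi=(\Phi\Phi^*)^{1/2}W$, where $WW^*=I_k$ and $W$ is a function of
$X_1,\ldots,X_\ell$. The entries of $X_iX_j-\delta_{ij}I$ are centered, with
variance $O(1/M)$. Hence
\begin{equation}\label{eq:polar}
 \E\|\Phi-W\|_F^2\le\E\|\Phi\Phi^*-I_k\|_F^2=O(k^2/M)=o(k).
\end{equation}

For $j>\ell$, put $Y_j=WX_jW^*$ and $T_j=\sqrt{M/(n'k)}\,Y_j$. Given $W$, the
matrices $\sqrt{n'}\,T_j$ form a normalized GUE tuple of size $k$. Therefore
\begin{equation}\label{eq:T}
 \sum_{j>\ell}\|T_j\|_{\op}^2=O_{\mathrm P}(1),\qquad
 \Bigl\|\sum_{j>\ell}T_j^2-I_k\Bigr\|_{\op}\to0 .
\end{equation}
The first statement follows from Markov's inequality. For the second, fix a
unit vector $e$ and $0<t<1$. By Bernstein's inequality,
$|\sum_j\|T_je\|^2-1|>t$ has probability at most $2e^{-c_0n'kt^2}$, with
$c_0>0$ universal. Since $n'\to\infty$, a union bound over a $\frac14$-net of
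size $9^{2k}$ proves the statement.

Define
\[
 A_0=\begin{pmatrix}2I_r&0\\0&0\end{pmatrix},\qquad
 A_j=\frac1{\sqrt\ell}\begin{pmatrix}0&J_j^*\\J_j&0\end{pmatrix}\ (1\le j\le\ell),
 \qquad
 A_j=\begin{pmatrix}0&0\\0&T_j\end{pmatrix}\ (j>\ell).
\]
By \eqref{eq:T}, $\sigma(A)\to1$. For $Z=\diag(\ell^{-1/2}I_r,\,2I_k)$ we find
\[
 A_0+Z+\sum_{j\ge1}A_jZ^{-1}A_j
 =\ell^{-1/2}I+\diag\Bigl(\frac52I_r,\ 2I_k+\frac12\sum_{j>\ell}T_j^2\Bigr).
\]
Since $A_0\succeq0$, we have $-\rho_-(A)\le\rho_+(A)$. Thus
\begin{equation}\label{eq:rho}
 \rho_*(A)\le\tfrac52+o_{\mathrm P}(1).
\end{equation}

\emph{Step 2: resampling.} Let $(Y_j')$ be a copy of $(Y_j)$ independent of $X$.
Put $X_j''=X_j+W^*(Y_j'-Y_j)W$. Then $(X_j'')_{j>\ell}$ is a normalized GUE tuple
independent of $(W,T)$. On $M_{k,M}(\C)$ define
\[
 \mathcal TS=\sum_{j>\ell}T_jSX_j'',\qquad
 \mathcal RS=\sum_{j>\ell}T_jSW^*(Y_j-Y_j')W,\qquad \Pi S=SW^*W .
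\]
The lower right block of $H_M(A)$ is $\mathcal T+\mathcal R$. We have
$\mathcal R=\Pi\mathcal R\Pi$. By \eqref{eq:T} and Cauchy--Schwarz,
$\|\mathcal R\|_{\op}=O_{\mathrm P}(1)$. The unit vector $w=W/\sqrt k$ satisfies
$\Pi w=w$ and
\begin{equation}\label{eq:gain}
 \ip w{\mathcal Rw}=\frac1k\sum_{j>\ell}\Tr[T_j(Y_j-Y_j')]\to\sqrt x .
\end{equation}
Indeed, the terms with $Y_j$ sum to $\sqrt{n'k/M}\,k^{-1}\Tr\sum_jT_j^2$. Those
with $Y_j'$ are conditionally centered, with total variance
$O_{\mathrm P}(1/(kM))$.

Let $\mu_{\mathrm{sc}}$ be the semicircle law on $[-2,2]$, with moments
$\mathsf m_a$. We claim that for each fixed real polynomial $f$,
\begin{equation}\label{eq:isotropy}
 \Bigl\|\Pi f(\mathcal T)w-\Bigl(\int f\,d\mu_{\mathrm{sc}}\Bigr)w\Bigr\|_F\to0 .
\end{equation}
Expand $\E[\mathcal T^a\Pi\mathcal T^b\mid W,T]$ by Wick's formula. A pairing of
the $a+b$ letters acts on the left by a sum of words in the $T_j$. This sum has
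norm at most $(\sum_j\|T_j\|_{\op}^2)^{(a+b)/2}$. For a noncrossing pairing it
equals $I_k+o_{\mathrm P}(1)$, as one sees by removing adjacent pairs and using
\eqref{eq:T}.

On the right, a pairing of genus $g$ acts either by $M^{-2g}W^*W$ or by
$M^{-2g}(k/M)I_M$. The genus is zero exactly for noncrossing pairings. Among
these, the first form occurs exactly when no pair joins the two sides of $\Pi$.
Since $k/M\to0$, we conclude that
\[
 \E[\mathcal T^a\Pi\mathcal T^b\mid W,T]=\mathsf m_a\mathsf m_b\,\Pi+o_{\mathrm P}(1)
\]
in operator norm. Hence
$\E[\|\Pi(\mathcal T^a-\mathsf m_a)w\|_F^2\mid W,T]\to0$, and
\eqref{eq:isotropy} follows.

\emph{Step 3: a test vector.} Let $\chi=f(\mathcal T)w$. Let $S$ have upper
block $W_0/\sqrt r$ and lower block $\chi$. By \eqref{eq:action},
\[
 \ip S{H_M(A)S}=2+2\ip\chi{\Phi/\sqrt k}+\ip\chi{\mathcal T\chi}
 +\ip{\Pi\chi}{\mathcal R\Pi\chi}.
\]
Apply \eqref{eq:isotropy} to $f$, $f^2$ and $tf(t)^2$, and use
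\eqref{eq:polar} and \eqref{eq:gain}. With all integrals taken against
$\mu_{\mathrm{sc}}(dt)$, we get
\[
 \frac{\ip S{H_M(A)S}}{\|S\|_F^2}\to
 \frac{2+2\int f+\int tf^2+\sqrt x\,(\int f)^2}{1+\int f^2}.
\]
Now let $f$ approximate $f_0(t)=(\frac52-t)^{-1}$ uniformly on $[-2,2]$. The
Stieltjes transform of $\mu_{\mathrm{sc}}$ gives $\int f_0=\frac12$ and
$\int f_0^2=\int tf_0^2=\frac13$. The limit above can therefore be made
arbitrarily close to
\[
 \frac{\frac{10}3+\frac14\sqrt x}{\frac43}=\frac52+\frac3{16}\sqrt x .
\]
Together with \eqref{eq:rho} and $\sigma(A)\to1$, this proves the theorem.
\end{proof}

The construction needs both $n$ and $N$ to grow. We make no claim that
$\sqrt{nN/M}$ is the exact order of the uniform excess when one of them stays
bounded. For $n=N=1$ it is not, since the GUE edge fluctuates on the scale
$M^{-2/3}$. Like \eqref{eq:CY}, Theorem~\ref{thm:main} is one-sided: it does not
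bound how far the edges of $H_M(A)$ can lie inside the free edges.

\end{document}
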